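# Lossy detection using sparse measurements: The regular ensemble is the most informative exchangeable design

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a sparse measurement network, each of $O(k)$ sensors reads a bounded number of $k$ i.i.d. inputs from a finite alphabet. It is widely believed that a random design should measure all inputs equally often. We prove this, in terms of mutual information, for arbitrary measurement functions and arbitrary noise that is independent across sensors. Consider the random networks that are invariant under permutations of the sensor ports and have largest degree $o(k)$. Among them the regular ensemble is the most informative, up to $o(k)$. At average degree $d\ge1$, its redundancy is asymptotically at most $(d-1)/(d-1+e^{-d})$ times that of independently chosen connections, and this factor is best possible. With identical sensors and $o(k)$ extra measurements, it also attains vanishing Hamming distortion whenever some ensemble in the class does. Examples show that the comparison can fail at a fixed Hamming distortion. It can also fail without the invariance, even for symmetric sensors and large girth.

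## I. INTRODUCTION

Pooled genetic screening, sensor networks, group testing and syndrome decoding all require recovering a long discrete vector from measurements that each involve a few of its entries. The measurement function and the noise are usually dictated by the application. The designer chooses which inputs each sensor reads.

Rachlin, Negi and Khosla [2] studied *arbitrary connections*, in which every sensor picks its inputs independently at random. Narayanaswamy, Negi and Khosla [1] studied *location-regular* networks, in which all inputs are measured equally often, on the premise that these need fewer measurements. Both papers prove achievability bounds. Comparing two such bounds cannot establish the premise, and it leaves open whether some other degree distribution beats both. Under iterative decoding, irregular degrees do often win [12].

Regularity is known to help in several special models:

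- (i) Near-constant column weights improve group testing [3].
- (ii) Regular spreading improves sparse multiple access with Gaussian inputs [4].
- (iii) Concentrated degrees are optimal for random bipartite matching [5], [6]. See also the recent results of [7] on matching-based network design.
- (iv) For noiseless linear measurements of uniform inputs, optimality follows from the rank formula of [8] and convexity.

A formula for the mutual information with prescribed degrees is given in [9], under symmetry and convexity hypotheses on the channel. We know of no comparison that holds in the generality of [1], where the measurement function, noise and input distribution are unrestricted. We obtain one by comparing ensembles directly, without evaluating the information of any of them.

We first sketch the model. There are $k$ i.i.d. inputs $V=(V_1,\dots,V_k)$ from a fixed distribution on a finite alphabet. There are $n$ sensors, each with at most $c$ *ports*, and $N$ ports in total. A network connects each port to an input, and the *degree* of an input is the number of ports connected to it. Throughout, $c$ is fixed, $k\to\infty$ and $N=O(k)$.

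The *information* of a random network, or *ensemble*, is the expectation of $I(V;Y)$, where $Y$ is the vector of outputs. We call an ensemble *exchangeable* if its law is invariant under all permutations of the $N$ ports. Examples are arbitrary connections and the socket model with any degree sequence. The *regular ensemble* is the socket model in which degrees differ by at most one. When $k$ divides $N$, it is the ensemble of [1].

Write $I_{\rm reg}$ and $I_{\rm arb}$ for the information of the regular and arbitrary-connections ensembles. Write $I_0$ for the information the same sensors would give if all $N$ ports read different inputs.

**Theorem 1.1: Optimality of the regular ensemble:** *For any sensors, every exchangeable ensemble whose expected largest degree is $o(k)$ has information at most $I_{\rm reg}+o(k)$.*

**Theorem 1.2: Gain over arbitrary connections:** *Suppose that $N\ge k$ and $N/k\to d$. For any sensors,*
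$$I_0-I_{\rm reg}\le\kappa\,(I_0-I_{\rm arb})+o(k),\qquad \kappa=\frac{d-1}{d-1+e^{-d}}.\tag{1}$$
*For every $c$ and $d$, the constant $\kappa$ is best possible.*

*Suppose also that all sensors are copies of one fixed sensor, with $i_1=I_0/n>0$, and put $n_0=\min\{n,I_{\rm arb}/i_1\}$. Then the regular ensemble with*
$$n'=\lceil n_0+\kappa(n-n_0)\rceil\tag{2}$$
*sensors has information at least $I_{\rm arb}-o(k)$.*

**Theorem 1.3: Near-lossless detection:** *Let all sensors be copies of one fixed sensor. Suppose that some ensemble as in Theorem 1.1 allows detection with expected Hamming distortion per input tending to zero. Then so does the regular ensemble with the same number of sensors, once $o(k)$ arbitrarily connected sensors are added.*

**Interpretation of the results**: If no sensor reads an input twice, the information is at most $I_0$. The shortfall is the *redundancy* of the measurements. By (1), regular wiring removes a fixed fraction of the redundancy of arbitrary connections, whatever the sensors are. In (2), $n_0$ is the number of measurements required by the counting bound, and $n-n_0$ is the overhead of arbitrary connections. So either arbitrary connections already meet the counting bound asymptotically, or regular wiring collects the same information with a strictly smaller number of measurements per input.

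Section II gives the definitions and Section III the proofs. Section IV contains applications, and examples that mark the limits of the theorems.

## II. MODEL DESCRIPTION

### A. Problem Statement

**Model**: The inputs are i.i.d. with law $P$ on a finite set $\mathcal V$. Sensor $u$ has $c_u$ ports, with $1\le c_u\le c$, and $N=\sum_uc_u$. A network is a map $G$ from the ports to $\{1,\dots,k\}$. Port $j$ carries the value $U_j=V_{G(j)}$.

Sensor $u$ passes its port values through a channel $W_u$ and returns $Y_u$. The channels act independently. Each $W_u$ combines a measurement function with noise, and its output may be discrete or continuous. Unless the sensors are said to be copies of one fixed sensor, the $W_u$ may vary with $u$ and with $k$.

We write $I(G)=I(V;Y)=I(U;Y)$ and $M=c\log|\mathcal V|$. Logarithms are natural.

**Decoder**: The decoder knows $G$ and $Y$. If it reports a distribution on $\mathcal V^k$, its least expected logarithmic loss is the equivocation $H(V|Y)=kH(P)-I(G)$. Theorems 1.1 and 1.2 therefore concern optimal lossy detection under this loss. Theorem 1.3 concerns the Hamming criterion of [1], [2].

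**Ensembles**: For a vector $\mathbf d$ of nonnegative integers with sum $N$, the *socket ensemble* is the uniform distribution on networks with degrees $\mathbf d$. Let $I(\mathbf d)$ be its information. This is unchanged by reordering $\mathbf d$ or appending zeros. An exchangeable ensemble, conditioned on its degrees, is a socket ensemble. Under arbitrary connections the $G(j)$ are independent and uniform.

## III. ANALYSIS

**Outline**: We show that moving a port from a busier input to a less busy one loses almost no information (Section III-B). Repeating the move gives Theorem 1.1 (Section III-C). For Theorem 1.2, we identify redundancy with the information that the outputs carry about the wiring (Section III-D). Section III-E treats Hamming distortion.

### A. Diminishing returns

An *observation* is a sensor output together with the list of inputs it reads. Suppose that these lists are fixed, or are drawn independently of one another and of $V$. Then observations are conditionally independent given $V$. For disjoint collections $A,B,Z$ of observations, the chain rule gives
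$$I(V;A|Z)-I(V;A|B,Z)=I(A;B|Z)\ge0.\tag{3}$$

One observation contributes between $0$ and $M$. Hence adding, deleting or rewiring one sensor changes the information by at most $M$.

Moving a uniformly chosen port of input $a$ to input $b$ turns the socket ensemble of $\mathbf d$ into that of $\mathbf d-\mathbf e_a+\mathbf e_b$. Consequently
$$|I(\mathbf d)-I(\mathbf d')|\le\tfrac M2\|\mathbf d-\mathbf d'\|_1.\tag{4}$$

### B. Balancing the degrees

Let $\mathbf d$ and $\mathbf d'$ have the same length and sum. Recall that $\mathbf d$ *majorizes* $\mathbf d'$ if, after both are sorted in decreasing order, every partial sum of $\mathbf d$ is at least the corresponding sum of $\mathbf d'$. Every degree vector majorizes the regular one.

**Proposition 3.1: Approximate Schur concavity:** *If $\mathbf d$ majorizes $\mathbf d'$ and all entries of $\mathbf d$ are at most $\Delta$, then*
$$I(\mathbf d')\ge I(\mathbf d)-400\,MN\,(c^2\Delta^{12}/N)^{1/9}.$$

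The proof uses two known devices. We hold back a supply of unused ports, as in the coupling arguments of [8], [9]. We also add a random number of auxiliary observations to suppress correlations, in the manner of Montanari's pinning argument [10].

*Proof:* Put $\varepsilon=(c^2\Delta^{12}/N)^{1/9}$. Information lies in $[0,MN]$, so we may assume that $\varepsilon\le1/81$. Let
$$T=\lceil\Delta/\varepsilon\rceil,\qquad \ell=\lceil(T\Delta)^3/\varepsilon\rceil .$$
Then $2T\Delta\le\ell\le9\Delta^6/\varepsilon^4$, and $c^2\ell^2/N\le81\varepsilon\le1$.

**A perturbed experiment**: Draw $G$ from the socket ensemble. Independently, draw a uniformly random list of $\ell$ distinct *marked* ports, and an integer $t$ uniform on $\{0,\dots,T-1\}$. Delete every sensor that owns a marked port.

A *test* of an input $\xi$ through port $j$ is a copy of the sensor owning $j$, with fresh noise. It is wired as in $G$, except that $j$ reads $\xi$. Create $t$ dummy inputs, i.i.d. with law $P$. Give each of them $\Delta$ tests, using the first $t\Delta$ marked ports in order.

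Let $\widetilde I(\mathbf d)$ be the expected information of the resulting network about all its inputs, including the dummies. At most $\ell$ sensors were deleted and at most $\ell$ were added, so
$$|\widetilde I(\mathbf d)-I(\mathbf d)|\le\ell M.\tag{5}$$

**One transfer**: Suppose first that $d_a\ge d_b+2$ and $\mathbf d'=\mathbf d-\mathbf e_a+\mathbf e_b$. Couple the two experiments by using the same marks and the same $t$, and moving a uniformly chosen port from $a$ to $b$. The set $\Sigma$ of ports on $a$ or $b$ is the same in both. Its size $s$ is at most $2\Delta\le\ell$.

Let $\mathcal A$ be the event that the ports of $\Sigma$ and the marked ports lie in $s+\ell$ different sensors. Any two of these random ports share a sensor with probability at most $c/N$. Thus $\Pr(\mathcal A^c)\le2c\ell^2/N$.

The two experiments always differ in at most $c$ sensors, counting tests. So $\mathcal A^c$ contributes at most $2c^2\ell^2M/N$ to $|\widetilde I(\mathbf d')-\widetilde I(\mathbf d)|$.

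**Sampling from a pool**: On $\mathcal A$, let the *pool* $\Pi$ be the union of $\Sigma$ and the marked ports. Condition on $\mathcal A$, on the set $\Pi$, and on the restriction of $G$ to the ports outside $\Pi$. These data are common to the two experiments.

Permutations of $\Pi$ preserve the conditioning and the joint law of $G$ and the marks. Hence, in each experiment, the division of $\Pi$ into the ports of $a$, the ports of $b$ and the marked list is uniformly random.

Let $Z$ consist of the outputs of the sensors that own no pool port. No port outside $\Pi$ reads $a$ or $b$, so these two inputs behave exactly like dummies. The experiment for $\mathbf d$ thus consists of $Z$ together with tests of $t+2$ new independent inputs. These receive $\Delta,\dots,\Delta,d_a,d_b$ tests, through ports sampled from $\Pi$ without replacement. For $\mathbf d'$, the last two numbers are $d_a-1$ and $d_b+1$.

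There are $r\le2T\Delta$ tests in all. Sampling with and without replacement can be coupled to agree except with probability at most $r^2/(2\ell)$. The tests contribute between $0$ and $rM$. We may therefore sample with replacement, at a total cost of at most $8(T\Delta)^3M/\ell$ for the two experiments.

**Concavity**: Number the new inputs $1,\dots,T+1$ and include them in $V$. Let $O_\xi^j$ be the first $j$ tests of new input $\xi$, together with the sampled ports. Put $O_\xi=O_\xi^\Delta$ and define
$$Z_t=(Z,O_1,\dots,O_t),\qquad f_t(j)=I(V;O_{t+1}^j\,|\,Z_t).$$
Given $V$, the tests of one input are i.i.d. By (3), the increments of $f_t$ are nonincreasing. Therefore
$$f_t(d_a-1)+f_t(d_b+1)\ge f_t(d_a)+f_t(d_b).\tag{6}$$

Let new inputs $t+1$ and $t+2$ play the parts of $a$ and $b$. If they receive $i$ and $j$ tests, then by (3) and symmetry the information is
$$I(V;Z_t)+f_t(i)+f_t(j)-I(O_{t+1}^i;O_{t+2}^j\,|\,Z_t).\tag{7}$$
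The last mutual information is nonnegative. It is at most
$$I(O_{t+1};O_{t+2}|Z_t)=I(V;O_{t+2}|Z_t)-I(V;O_{t+2}|Z_{t+1})=f_t(\Delta)-f_{t+1}(\Delta).$$
These bounds telescope, so their average over $t$ is at most $f_0(\Delta)/T\le\Delta M/T$. Combining this with (6), (7) and the two earlier errors gives
$$\widetilde I(\mathbf d')-\widetilde I(\mathbf d)\ge-M\Big(\frac\Delta T+\frac{8(T\Delta)^3}{\ell}+\frac{2c^2\ell^2}{N}\Big)\ge-171M\varepsilon.\tag{8}$$

**Many transfers**: In general, sort both vectors in decreasing order. If they differ, let $b$ be the first index with $d_b<d'_b$. Some $a<b$ has $d_a>d'_a$. Then $d_a>d'_a\ge d'_b>d_b$, so $d_a\ge d_b+2$.

A transfer from $a$ to $b$ preserves the partial-sum inequalities and the bound $\Delta$. It reduces $\|\mathbf d-\mathbf d'\|_1$ by two. Thus at most $N$ transfers reach $\mathbf d'$.

Apply (8) to each transfer, and apply (5) only at the two ends. The total loss is at most $171MN\varepsilon+2\ell M$. Since $\ell\le81\varepsilon N$, this is at most $333MN\varepsilon$. ∎

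### C. Inputs of large degree

*Proof of Theorem 1.1:* Information is $O(k)$, and the largest degree is $o(k)$ with probability tending to one. After conditioning on the degrees, it suffices to bound $I(\mathbf d)$ when $\max_id_i=o(k)$.

Fix a constant $\Delta$, and call an input a *hub* if its degree exceeds $\Delta$. Replace each hub $i$ by $\lceil d_i/\Delta\rceil$ independent *pieces*, whose degrees are at most $\Delta$ and sum to $d_i$. Call the new degree vector $\hat{\mathbf d}$. There are at most $2N/\Delta$ pieces. Conditioning on the values of the hubs, or of the pieces, therefore lowers the information by between $0$ and $2MN/\Delta$.

After this conditioning, the affected ports carry known constants. Let $N_x$ be the number of them that carry the symbol $x$. The expected conditional information is a function of $(N_x)_{x\in\mathcal V}$, and it is the same function for $\mathbf d$ and $\hat{\mathbf d}$. Changing one constant changes it by at most $M$.

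In the two cases $N_x$ has the same mean. In both, its variance is at most $N\max_id_i=o(k^2)$. Hence
$$I(\mathbf d)\le I(\hat{\mathbf d})+2MN/\Delta+o(k).$$

The vector $\hat{\mathbf d}$ has length $\hat k\in[k,k+2N/\Delta]$. By Proposition 3.1, replacing it by the regular vector of length $\hat k$ loses at most $o(k)$.

The $i$th largest entry of that vector is $\lceil(N-i+1)/\hat k\rceil$. So it becomes the regular vector of length $k$ when the ports of its last $\hat k-k$ inputs are redistributed. There are $O(k/\Delta)$ such ports. By (4),
$$I(\mathbf d)\le I_{\rm reg}+O(k/\Delta)+o(k).$$
Let $k\to\infty$ and then $\Delta\to\infty$. ∎

### D. What the outputs reveal about the wiring

*Proof of Theorem 1.2:* Draw $G$ with arbitrary connections, and independently put the ports in uniformly random order. Call a port a *leader* if it is the first port on its input, and a *follower* otherwise. Let $L$ record the order and the set of leaders.

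The number $K$ of leaders satisfies $K/k\to1-e^{-d}$ in probability. Also, with probability $1-o(1)$, the first $\lfloor k^{1/3}\rfloor$ ports are all leaders. Fix a value of $L$ with the latter property and with $K<k$. Until (11), everything is conditional on $L$.

Renumber the measured inputs in the order of their leaders. For a follower $j$, let $A_j$ be the number of its input, and let $m_j$ be the number of leaders before it. Every possible vector $A=(A_j)$ arises from the same number of networks. So the $A_j$ are independent, and $A_j$ is uniform on $\{1,\dots,m_j\}$.

**Forgetting connections**: Let $F$ be the set of followers. For $S\subseteq F$, put $J(S)=I(U;Y|A_S)$. Since $A\to U\to Y$ is a Markov chain,
$$J(\varnothing)-J(S)=I(A_S;Y)=H(A_S)-H(A_S|Y).$$

Han's inequality [11] states that the average of $H(A_S)/|S|$ over the sets of a given size is nonincreasing in that size. We apply it conditionally on $Y$. If $S$ is uniform among the sets of size $\theta|F|$, it gives
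$$\mathbb E_SH(A_S|Y)\ge\theta H(A|Y).$$
Independence gives $\mathbb E_SH(A_S)=\theta H(A)$. Therefore
$$J(\varnothing)-\mathbb E_SJ(S)\le\theta\,\big(J(\varnothing)-J(F)\big).\tag{9}$$

**A forgotten connection acts like a fresh input**: Form a network $G_S$ from $G$ by giving every follower outside $S$ a new input of its own. We claim that, uniformly in $S$,
$$J(S)=\mathbb E[I(G_S)\,|\,L]+o(k).\tag{10}$$

Given $V$ and $A_S$, the values $U_j$ for $j\in F\setminus S$ are independent. The law of $U_j$ is the empirical distribution of the first $m_j$ inputs. Couple each such $U_j$ maximally with a variable $U'_j$ of law $P$, independently over $j$. Put $U'_j=U_j$ at all other ports.

Given $A_S$, the vector $U'$ has the law of the port values of $G_S$. Since $m_j\ge\lfloor k^{1/3}\rfloor$, the variance bound for empirical frequencies gives
$$\Pr(U_j\ne U'_j)\le\delta:=\big(|\mathcal V|/\lfloor k^{1/3}\rfloor\big)^{1/2}=o(1).$$

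Let $\Xi=(U,U')$ and $B=\{j:U_j\ne U'_j\}$. Generate the outputs $Y'$ for $U'$ so that they agree with $Y$ on all sensors with no port in $B$. Call this common part $Y^\circ$. Since $B$ is a function of $\Xi$,
$$\begin{aligned}
I(U;Y|A_S)&=I(\Xi;Y|A_S)\le H(B)+I(\Xi;Y^\circ|A_S,B)+M\,\mathbb E|B|,\\
I(U';Y'|A_S)&=I(\Xi;Y'|A_S)\ge I(\Xi;Y^\circ|A_S,B).
\end{aligned}$$
The same inequalities hold with primed and unprimed variables exchanged. For large $k$, the two informations therefore differ by at most $N(h(\delta)+M\delta)=o(k)$, where $h$ is binary entropy. This proves (10).

**Using the idle inputs**: Choose $S$ uniformly among the subsets of $F$ of size $N-k$. Then $G_S$ has exactly $K+(N-K)-(N-k)=k$ inputs. We have $I(G_\varnothing)=I_0$ and $I(G_F)=I(G)$. So (9) and (10) give
$$I_0-\mathbb E[I(G_S)|L]\le\frac{N-k}{N-K}\big(I_0-\mathbb E[I(G)|L]\big)+o(k).\tag{11}$$

Now average over $L$. The fraction tends to $\kappa$ in probability, and the excluded values of $L$ contribute $o(k)$.

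The construction of $G_S$ commutes with permutations of the ports. With its inputs labelled at random, $G_S$ is therefore exchangeable. Its largest degree is at most that of $G$, whose expectation is $O(\log k)$. Theorem 1.1 gives $\mathbb E\,I(G_S)\le I_{\rm reg}+o(k)$, and (1) follows.

**Sharpness**: Let $H(P)>0$, and let each sensor report its port values without noise. Then
$$I_0=NH(P),\qquad I_{\rm reg}=kH(P),\qquad I_{\rm arb}=k(1-e^{-d})H(P)+o(k).$$
Equality holds in (1), and $I_0-I_{\rm arb}$ has order $k$.

**The number of measurements**: Let the sensors be identical. In both ensembles, the expected number of sensors that read some input twice is $O(1)$. Every other sensor contributes at most $i_1$, by (3). In particular $I_{\rm arb}\le I_0+O(1)$.

Delete the last $n-n'$ sensors from the regular ensemble. The loss of information is at most
$$(n-n')i_1+O(1)\le(1-\kappa)(I_0-I_{\rm arb})+O(1).$$
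By (1), what remains has information at least $I_{\rm arb}-o(k)$. It is an exchangeable ensemble with $n'$ sensors and bounded degrees. Theorem 1.1 allows us to replace it by the regular one. ∎

### E. From equivocation to Hamming distortion

*Proof of Theorem 1.3:* By Fano's inequality, the given ensemble has equivocation $o(k)$. By Theorem 1.1, the equivocation $h_k$ of the regular ensemble is also $o(k)$.

Add $m=\lceil\sqrt{k(h_k+1)}\rceil=o(k)$ arbitrarily connected sensors. Let $Z$ consist of the whole network and all its outputs. Let $O$ be one more arbitrarily connected observation. By (3), the successive contributions of these observations are nonincreasing. Hence
$$I(V;O|Z)\le h_k/(m+1)\to0.$$

Let the decoder output a sample $V'$ from the posterior law of $V$ given $Z$. Write $Q_v$ for the law of $O$ given $V=v$. Pinsker's inequality and the triangle inequality give
$$\mathbb E\|Q_V-Q_{V'}\|_{\rm TV}\le\sqrt{2I(V;O|Z)}\to0 .$$

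Let $W$ be the sensor's channel, and let $\lambda$ be the joint type of $(V,V')$. Then $\|Q_V-Q_{V'}\|_{\rm TV}=\rho(\lambda)$, where
$$\rho(\lambda)=\sum_{z,z'}\Big(\prod_j\lambda(z_j,z'_j)\Big)\,\|W(\cdot|z)-W(\cdot|z')\|_{\rm TV}.$$
Both marginals of $\lambda$ tend to $P$ in probability, because $V'$ has the same law as $V$.

Suppose that the expected distortion does not tend to zero. By continuity and compactness, there is a distribution $\lambda^*$ with both marginals $P$, with $\rho(\lambda^*)=0$, and with mass $\eta>0$ off the diagonal.

Draw pairs $(V_i,V_i^*)$ i.i.d. from $\lambda^*$. In any network, each sensor has the same output law under $V$ as under $V^*$. Thus $(V,Y)$ and $(V^*,Y)$ have the same distribution. By the triangle inequality, every decoder on every network has expected distortion at least $\eta/2$ per input. This contradicts the hypothesis. ∎

## IV. SOME RESULTS

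**Detection of rare alleles**: In the application of [1], $V_i\in\{0,1,2\}$ counts the alternate alleles of individual $i$. Let each pool contain $c$ samples and return a Poisson count with mean $\gamma\sum_jU_j$, summed over its ports. Assume that $\gamma>0$, $\operatorname{Var}(V_1)>0$, $N\ge k$ and $N/k\to d$.

Consider two pools, each of $c$ distinct individuals, that have exactly one individual in common. Their outputs have covariance $\gamma^2\operatorname{Var}(V_1)$, so their mutual information is a constant $\iota>0$.

Under arbitrary connections, a positive fraction of the pools overlap an earlier pool in this way. By (3), each of them contributes at most $i_1-\iota$. Thus $n-n_0$ has order $k$. By (2), regular pooling attains the same equivocation per individual with a positive fraction fewer pools. This holds for every fixed prevalence, pool size and sequencing depth.

**LDPC ensembles**: The proof of Proposition 3.1 is unchanged if each input comes with side information, the pairs being i.i.d. One gives the dummies side information too, and conditions every mutual information on all of it.

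A binary-input symmetric channel is a mixture of binary symmetric channels whose crossover probability is revealed. Take the inputs to be the noise bits, the side information to be the crossover probabilities, and the sensors to be parity checks. The equivocation is then the conditional entropy of the codeword given the channel output.

So, for bounded degrees and any fixed check-degree profile, concentrated variable degrees minimize this entropy up to $o(k)$ on every such channel. They therefore maximize the MAP threshold defined by vanishing conditional entropy per bit.

**Fixed Hamming distortion**: Theorem 1.3 does not extend to a fixed positive distortion. Let $c=1$ and $n=k$, and let $V_i$ be uniform on $\mathbb F_q^2$. A sensor returns $(w,w^{\mathsf T}V_i)$ for a uniform $w\in\mathbb F_q^2$.

The regular network measures each input once, so its distortion is at least $1-1/q$. Arbitrary connections measure a fraction $1-2/e+o(1)$ of the inputs at least twice. Their distortion is at most $2/e+O(1/q)+o(1)$, which is smaller for large $q$.

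**Exchangeability is needed**: We give a symmetric two-port sensor for which an irregular network beats every regular network of the same size.

Let $V_i$ be a uniform $6\times6$ matrix over $\mathbb F_q$. A sensor on inputs $(i,j)$ draws independent uniform vectors $w,w'\in\mathbb F_q^6$ and reveals them. It reports the *shares* $w^{\mathsf T}V_i$ and $w'^{\mathsf T}V_j$. With probability $\beta=1/100$, it also reports a *link*: the upper left $4\times4$ block of $V_i+V_j^{\mathsf T}$. Exchanging the ports only relabels the output. The information is $\log q$ times the expected rank of the reported linear forms.

First take any network in which all degrees are $3$. The shares have rank at most $12n$. With probability $1-O(1/q)$, the three vectors at $i$ are independent, and so are the three at $j$. Their spans then contain nonzero vectors $x$ and $y$, respectively, supported on the first four coordinates. The shares determine
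$$x^{\mathsf T}(V_i+V_j^{\mathsf T})y=(x^{\mathsf T}V_i)y+(y^{\mathsf T}V_j)x,$$
so a link between $i$ and $j$ adds rank at most $15$. Hence
$$I(G)\le n\big(12+15\beta+O(1/q)\big)\log q.$$

Now let every sensor join an input of degree $2$ to an input of degree $6$. Again $k=2n/3$. Such networks exist with arbitrarily large girth, by subdividing the edges of $6$-regular graphs. The shares have expected rank $n(12-O(1/q))$.

Keep only the links that have no input in common with another link. A sensor supplies such a link with probability at least $\beta(1-\beta)^6$. With probability $1-O(1/q)$, the two vectors at its degree-$2$ input span no nonzero vector supported on the first four coordinates. The $4\times4$ block of that input is then independent of its shares, and the link adds rank $16$. Hence
$$I(G)\ge n\big(12+16\beta(1-\beta)^6-O(1/q)\big)\log q.$$
Since $16(0.99)^6>15$, the irregular network gains $\Theta(k)$ for every sufficiently large fixed $q$.

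**How much other networks can gain**: The gain is nevertheless bounded. Let the sensors be identical, and let $G$ be any network in which no sensor reads an input twice. The classical greedy argument for submodular functions [13] gives
$$I_{\rm reg}\ge(1-1/e)\,I(G)-o(k).$$

To see this, let $a_m$ be the information of $m$ arbitrarily connected sensors. Relabel the inputs of $G$ uniformly at random, and add $G$ to these $m$ sensors. The wiring of each sensor of $G$ is within total variation $c^2/k$ of an arbitrary connection. By (3),
$$I(G)\le a_m+n(a_{m+1}-a_m)+nMc^2/k.$$
Iterating over $0\le m<n$ gives $a_n\ge(1-1/e)I(G)-O(1)$. Theorem 1.1 completes the argument.

No larger constant works for all $c$. Let $n=k$, and let each sensor report only its first port. A suitable network reveals every input, while the regular ensemble reveals a fraction $1-(1-1/c)^c+o(1)$ of them.
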